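# FINDING THE FASTEST CONFIGURATION IN NEAR-LINEAR WALL-CLOCK TIME USING RANDOMIZED EARLY TERMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning a parallel training system requires running candidate configurations, and the worst candidates take the longest to run. Surrogate models reduce the number of trials, and early termination shortens them. The two interfere, since a terminated trial withholds a measurement that the surrogate needs. We determine, up to polylogarithmic factors, the wall-clock cost of tuning when throughput is linear in $d$ known features. Without noise, a randomized algorithm finds the exactly fastest configuration in the time that this configuration needs for $d\,\mathrm{polylog}(d)$ training steps. The bound depends on neither the number of configurations nor how slow the others are. More generally, the outcome of trialing *every* configuration with a given timeout can be recovered in the time of $d\,\mathrm{polylog}(d)$ such timeouts. We also obtain the optimal rate for noisy step times. Randomization is necessary, as deterministic algorithms need the time of $\tilde\Omega(d^{3/2})$ steps. Terminating every trial that is a constant factor slower than the optimum can make the cost exponential in $d$.

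## 1 INTRODUCTION

The speed of parallel neural network training depends on the *parallelism configuration* (PC), which specifies how the work is divided among devices. A good PC is usually found by running trials. OPPA (Anonymous, n.d.) accelerates this search by fitting a surrogate to the throughput and by cutting short the trials that fail to beat the incumbent. Its guarantee measures regret per trial. However, *the resource being spent is time*, and a single training step on a poor PC can take arbitrarily long. This leaves open how much time tuning actually requires, and how trials should be terminated to achieve it.

The question is nontrivial even with a perfect model and no noise. If throughput is an affine function of $d$ features, then $d+1$ completed trials determine it, but those trials may never finish. Stopping a trial at time $\tau$ leaves an error of up to $1/\tau$ in its throughput, and extrapolating to other PCs can amplify this error by $\sqrt d$.

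In this paper, we show that *slow PCs cost only polylogarithmic factors*. Let $\mathcal R^*$ be the best throughput. Time $\Omega(d/\mathcal R^*)$ is needed even when all PCs are comparably fast, and we prove that time $\tilde{\mathcal O}(d/\mathcal R^*)$ always suffices. In Sec. 3, we formulate the problem. In Sec. 4, we describe the algorithm, which groups PCs with similar predicted throughput (Sec. 4.1), selects a pair to compare (Sec. 4.2), and trials both under one random timeout (Sec. 4.3). In Sec. 5, we show that its time is optimal and that several natural alternatives are polynomially or exponentially slower. All proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORKS

In this section, we review what is known about terminated trials and identify the earlier ideas that we use.

### 2.1 EARLY TERMINATION OF TRIALS

**With a surrogate.** Adaptive capping (Hutter et al., 2009) sets timeouts from the running time of the incumbent. Hutter et al. (2013) combine it with Bayesian optimization, without a bound on the total time. OPPA always completes a minimum number of steps per trial, so its time depends on the slowest PC that it selects.

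**Without a surrogate.** Kleinberg et al. (2017; 2019) and Graham et al. (2023) bound the total time of algorithm configuration. They allow far more general runtime distributions than we do, but share no information between configurations. Competing with the best of $n$ configurations then takes time at least linear in $n$.

### 2.2 LINEAR SURROGATE MODELS

We know of no earlier optimal bound for our problem, but two existing tools apply to it. Lattimore et al. (2020) show that $\tilde{\mathcal O}(d)$ measurements with error $\eta$ predict all values to within $\mathcal O(\eta\sqrt d)$. With fixed timeouts, this gives time $\tilde{\mathcal O}(d^{3/2}/\mathcal R^*)$. Alternatively, a randomly terminated trial can serve as a noisy sample for a linear bandit algorithm (Lattimore & Szepesvári, 2020). This gives time $\tilde{\mathcal O}(d\min\{d,\log n\}/\mathcal R^*)$, which is quadratic for combinatorial spaces such as those with a choice per layer. *Our bound has neither the factor $\sqrt d$ nor the factor $\log n$.*

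### 2.3 TECHNIQUES FROM EARLIER WORKS

Our one deep input is a comparison between log-concave and Gaussian vectors, due to Eldan & Lehec (2014) and Bizeul & Klartag (2025). App. B proves an estimate in the spirit of Sudakov minoration for log-concave vectors (Latała, 2014). It adapts to ratios the entropy duality argument of Bourgain et al. (1989) and Artstein et al. (2004), as presented by Milman (2007). We use the universal barrier of Nesterov & Nemirovskii (1994) as a bandit regularizer, following Abernethy et al. (2008). Our timeouts combine the geometric schedule of Luby et al. (1993) with randomized truncation (Rhee & Glynn, 2015). Two of our lower bounds use nearly orthogonal features, as in Du et al. (2020).

## 3 PROBLEM SETUP

Let $\mathcal H$ be a finite set of $n\ge2$ PCs with known features $\phi(H)\in\mathbb R^d$. The throughput is

$$\mathcal R(H)=r_0+\langle r,\phi(H)\rangle\ \ge 0, \tag{1}$$

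where $r_0$ and $r$ are unknown. The features are arbitrary, so this covers every surrogate with a finite-rank kernel. We assume that $\mathcal R^*=\max_H\mathcal R(H)$ is positive and that some bound $r_{\max}\ge\mathcal R^*$ is known. Our time bounds do not depend on $r_{\max}$.

A *trial* runs one training step of a PC $H$ with a *timeout* $\tau$. The step needs time $1/Y$, where $Y$ is drawn independently from a distribution that depends only on $H$ and satisfies

$$\mathbb E Y=\mathcal R(H),\qquad |Y-\mathcal R(H)|\le\sigma\mathcal R(H). \tag{2}$$

The noise level $\sigma\in[0,1/2]$ is known. As in OPPA, throughput is thus the mean reciprocal step time. The trial takes time $\min\{\tau,1/Y\}$. It *completes* and reveals $Y$ if $1/Y\le\tau$, and otherwise reveals only that it timed out. The time of an algorithm is the total time of its trials.

Two properties of this problem guide the design.

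$\boxed{\text A}$ *Throughput is nonnegative.* If many PCs are slow, then their throughputs cannot all fluctuate freely, since some would become negative.

$\boxed{\text B}$ *Slow PCs are informative.* They may be the only accessible evidence about the fast ones, so some of them must be allowed to finish.

## 4 METHOD

In this section, we describe our main subroutine, SWEEP. We choose the unit of time so that $\mathcal R\le1/2$. The goal is to determine the throughput of any given PC with $\mathcal R\ge1/4$, without knowing which PC this is. SWEEP repeats three steps: ① grouping the PCs, ② selecting a pair, and ③ trialing the pair. Pseudocode is in App. D.

### 4.1 GROUPING THE PCS

In Step ①, the surrogate is a convex body $P$ of plausible positive throughput functions. At each level $j$, we partition the PCs into $\exp(\tilde{\mathcal O}(2^j))$ groups. Using $\boxed{\text A}$, we ensure that only an $\exp(-\Omega(2^j\beta^2))$ fraction of $P$ separates two given members of a group by a factor $e^\beta$ (App. B). A comparison within a group therefore either has a small outcome or removes most of the volume of $P$.

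### 4.2 SELECTING THE NEXT PAIR TO TRIAL

In Step ②, we maintain a mixture of the PCs whose throughput is still undetermined. We trial one PC from the mixture with a constant timeout. To improve the mixture, we estimate $r$ from a pair of PCs in a common group. We show that the pair can be sampled so that an outcome $D$ at level $j$ costs only $\tilde{\mathcal O}(2^jD^2)$ in the regret analysis (App. C). This is the quantity that the volume of $P$ controls.

### 4.3 TRIALING THE PAIR

In Step ③, both PCs receive the same timeout $2^i$ with probability $2^{-i}$, for $i=1,\dots,\ell$, where $\ell$ is logarithmic in $d$. This permits the long trials required by $\boxed{\text B}$, at expected time $\mathcal O(\ell)$. For the two draws $Y$ and $Y'$, we record

$$D=\mathrm{clip}(2^iY)-\mathrm{clip}(2^iY'),\qquad \mathrm{clip}(s)=\min\{\max\{s,1\},2\}. \tag{3}$$

A trial that times out has clipped value $1$, so $D$ is always observable. With the remaining probability $2^{-\ell}$, we run nothing and set $D=0$. Together, the three steps give the following result.

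**Theorem 4.1.** *Each of the following can be done by a randomized algorithm with probability at least $1-\delta$.*

*(a) If $\sigma=0$, find an exactly optimal PC within time $\mathcal O\big(d\log^{25}(d+2)\log(2/\delta)/\mathcal R^*\big)$.*

*(b) If $\sigma=0$ and $\tau>0$ is given, determine $\min\{\tau,1/\mathcal R(H)\}$ for all $H\in\mathcal H$ within time $\tilde{\mathcal O}(d\tau)$.*

*(c) For any $\sigma$ and $\varepsilon\in(0,1)$, find a PC with throughput at least $(1-\varepsilon)\mathcal R^*$ within time*

$$\tilde{\mathcal O}\left(\frac{d}{\mathcal R^*}\Big(1+\frac{\sigma^2\min\{d,\log n\}}{\varepsilon^2}\Big)\right).$$

*Here $\tilde{\mathcal O}$ hides only powers of logarithms of $d$, $1/\delta$ and, in (c), $1/\varepsilon$.*

## 5 LOWER BOUNDS

In this section, we compare Thm. 4.1 with what other methods can achieve. Each bound is a worst-case bound for algorithms that succeed with probability at least $2/3$ within the stated time. Except in (b), we take $\sigma=0$, and success only requires throughput at least $\mathcal R^*/2$.

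**Theorem 5.1.**

*(a) Every algorithm needs time $\Omega(d/\mathcal R^*)$, even if $\mathcal R\ge\mathcal R^*/4$ everywhere.*

*(b) If $n\ge d\ge2$ and $\varepsilon\le\sigma/80$, then reaching throughput $(1-\varepsilon)\mathcal R^*$ among at most $n$ PCs needs time $\Omega\big(d\sigma^2\min\{d,\log n\}/(\varepsilon^2\mathcal R^*\log d)\big)$.*

*(c) Every deterministic algorithm needs time $\Omega\big(d^{3/2}/(\mathcal R^*\sqrt{\log d})\big)$, even if $n=d^2$.*

*(d) For $K\ge1$, every algorithm whose timeouts are at most $K/\mathcal R^*$ needs time at least $\big(\tfrac23\lfloor e^{d/(64K^2)}\rfloor-1\big)/\mathcal R^*$.*

*(e) If the step time, instead of the throughput, is affine in $d$ features, then every algorithm needs time $\Omega(2^d/\mathcal R^*)$.*

Parts (a) and (b) match the two terms of Thm. 4.1(c). Part (c) shows that the fixed timeouts of Sec. 2.2 are essentially the best deterministic method. Part (d) applies to adaptive capping with constant slack, once the incumbent is within a constant factor of optimal. Part (e) gives a reason to model throughput rather than time, as OPPA does.

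## 6 CONCLUSION

We have shown that a linear throughput model and early termination can be combined at almost no loss. Up to polylogarithmic factors, tuning takes no longer in the worst case than if every trial ran at the speed of the best PC. Achieving this requires randomization, and it requires occasionally continuing a trial long after it is known to be suboptimal.

## REFERENCES

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *Proc. COLT*, 2008.

Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript under review, n.d.

S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geom. Funct. Anal.*, 2004.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. 2025. arXiv:2510.20511.

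J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Geometric Aspects of Functional Analysis*, 1989.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *Proc. ICLR*, 2020.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, 2014.

D. Graham, K. Leyton-Brown, and T. Roughgarden. Utilitarian algorithm configuration. 2023. arXiv:2310.20401.

F. Hutter, H. Hoos, K. Leyton-Brown, and T. Stützle. ParamILS: An automatic algorithm configuration framework. *JAIR*, 2009.

F. Hutter, H. Hoos, and K. Leyton-Brown. Bayesian optimization with censored response data. 2013. arXiv:1310.1947.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

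R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination. In *Proc. IJCAI*, 2017.

R. Kleinberg, K. Leyton-Brown, B. Lucier, and D. Graham. Procrastinating with confidence. 2019. arXiv:1902.05454.

R. Latała. Sudakov-type minoration for log-concave vectors. *Studia Math.*, 2014.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *Proc. ICML*, 2020.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.

E. Milman. A remark on two duality relations. 2007. arXiv:math/0603461.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

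## A TECHNICAL PRIMER

Throughout, $C$ denotes an absolute constant that may change between uses.

We identify the PCs with their set of feature vectors $X$ and pass to its affine hull. We may assume that this hull is $\mathbb R^d$ with $d\ge1$. Take one PC as the origin, and take as a basis $d$ PCs with the largest absolute determinant. By Cramer's rule,

$$\{0,e_1,\dots,e_d\}\subseteq X\subseteq[-1,1]^d .$$

Let $V$ be the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$, so that $\mathcal R\in V$. Let $J$ be the least positive integer with $2^J\ge\min\{\log n,\ d\log(2d+1)\}$. Until App. D, $\ell$ is any integer with $\ell\ge\max\{J+2,\log(d+2)\}$, and no constant depends on it.

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use the following result.

**Theorem A.1** (Bizeul & Klartag, 2025, Thm. 1.5). *Let $W$ be a centered random vector with a log-concave density on $\mathbb R^q$. Let $G$ be a centered Gaussian vector with the same covariance. For every gauge $F$,*

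$$\frac{\mathbb EF(G)}{C\log(q+1)}\le\mathbb EF(W)\le C\log(q+1)\,\mathbb EF(G).$$

The upper bound is due to Eldan & Lehec (2014). We have substituted the bound $C\sqrt{\log q}$ on the KLS constant (Klartag, 2023). The cited statement concerns isotropic vectors in dimension $q\geq 2$. Our form follows by a linear change of variables, adding an independent Gaussian coordinate if $q=1$.

**Corollary A.2.** *Let $q\le d+1$, and let $W_m$ be the sum of $m$ independent copies of $W$, divided by $\sqrt m$. For every gauge $F$ and all $m,m'\ge1$, we have $\mathbb EF(\pm W_m)\le C\ell^2\,\mathbb EF(W_{m'})$.*

*Proof.* Convolution preserves log-concavity, and all these vectors have the same covariance. Apply Thm. A.1 twice. □

## B DETAILED DISCUSSION OF THE GROUPING OF PCS

Fix a convex body $P\subset V$ whose members satisfy $4^{-\ell}\le w\le1$ on $X$. Let $\nu$ be the uniform distribution on $P$. For $p\ge1$, define

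$$Z=\{\mathbb E_{w\sim\mu}\,w:\ \mathrm{KL}(\mu\|\nu)\le p\}.$$

This is a convex subset of the interior of $P$. We first cover $Z$, and then turn this cover into a partition of $X$.

**Lemma B.1.** *For $\alpha\in(0,1]$, the set $Z$ has an $\alpha$-net of size at most $\exp(C\ell^4p/\alpha^2)$ in the metric $\rho(z,z')=\max_{x\in X}|\log(z(x)/z'(x))|$.*

*Proof.* Let $z\in Z$. Since $z$ is interior to $P$, the function $\zeta\mapsto\zeta(z)-\log\mathbb E_\nu e^{\zeta(w)}$ attains its maximum over linear functionals $\zeta$. The corresponding exponential tilt $\nu_z$ is log-concave and has mean $z$. Moreover, $\mathrm{KL}(\nu_z\|\nu)$ equals this maximum, which is at most $p$ by the Donsker–Varadhan inequality.

Consider the gauge $F(f)=\max_{x\in X}(-f(x)/z(x))_+$. *Positivity gives $F(w-z)\le1$ for every $w\in P$.* Let $\bar w$ be the average of $m$ samples from $\nu_z$. By Corollary A.2,

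$$\mathbb E\max_{x\in X}\Big|\frac{\bar w(x)}{z(x)}-1\Big|\le \mathbb EF(\bar w-z)+\mathbb EF(z-\bar w)\le\frac{C\ell^2}{\sqrt m}.$$

Choose $m=\lceil C\ell^4/\alpha^2\rceil$ so that this is at most $\alpha/8$. By Markov's inequality, the event $\mathcal A_z=\{\rho(\bar w,z)\le\alpha/2\}$ has probability at least $1/2$ under $\nu_z^{\otimes m}$. Data processing gives

$$mp\ge\tfrac12\log\big(1/\nu^{\otimes m}(\mathcal A_z)\big)-\log2,$$

so $\nu^{\otimes m}(\mathcal A_z)\ge e^{-2mp}/4$. These events are disjoint for points at distance more than $\alpha$. A maximal family of such points is therefore a net of size at most $4e^{2mp}$. □

For $y,y'\in\operatorname{conv}X$, define the pseudometric $\Delta(y,y')=\sup_{z\in Z}|\log(z(y)/z(y'))|$. Since each $z$ is affine and positive, convex weights $a_i$ satisfy

$$\Delta\Big(\sum_ia_iy_i,\sum_ia_iy_i'\Big)\le\max_i\Delta(y_i,y_i'). \tag{4}$$

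**Lemma B.2.** *Every $S\subseteq X$ has a subset $S_0$ of size at most $\exp(C\ell^4p/\alpha^2)$ such that each $x\in S$ is within $\Delta$-distance $3\alpha$ of a point of $\operatorname{conv}S_0$.*

*Proof.* Start from any $x_1\in S$. For as long as possible, choose $x_k\in S$ with $\Delta(x_k,y)>3\alpha$ for all $y\in\operatorname{conv}\{x_1,\dots,x_{k-1}\}$. At each such $y$, one of the affine functions

$$y\mapsto z(y)-e^{3\alpha}z(x_k),\qquad y\mapsto e^{-3\alpha}z'(x_k)-z'(y)\qquad(z,z'\in Z)$$

is positive. By compactness and the minimax theorem, some finite convex combination of these functions is positive on the whole hull. Since $Z$ is convex, the terms of each type can be merged. Hence there is a single pair $z,z'\in Z$ such that

$$\text{for every } i<k,\qquad z(x_i)>e^{3\alpha}z(x_k)\quad\text{or}\quad z'(x_i)<e^{-3\alpha}z'(x_k). \tag{5}$$

Let $\tilde z,\tilde z'$ be points of the net from Lemma B.1 within distance $\alpha$ of $z,z'$. Give each $k\ge2$ the label

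$$\big(\tilde z,\ \tilde z',\ \lfloor\alpha^{-1}\log\tilde z(x_k)\rfloor,\ \lfloor\alpha^{-1}\log\tilde z'(x_k)\rfloor\big).$$

If $i<k$ had the same label, then $|\log(z(x_i)/z(x_k))|\le3\alpha$, and likewise for $z'$. This contradicts Eq. (5). The labels are thus distinct. Each of their integer entries takes at most $2+2\ell/\alpha$ values, which gives the size bound. □

**Proposition B.3.** *For $p\ge1$ and $\beta\in[2^{-\ell},1]$, there is a partition of $X$ into at most $\exp(C\ell^7p/\beta^2)$ cells such that any $x,x'$ in one cell satisfy $\nu\{w:w(x)\ge e^\beta w(x')\}\le e^{-p}$.*

*Proof.* Let $m=\lceil\log_2(6d4^\ell/\beta)\rceil\le C\ell$ and $\alpha=\beta/(18m)$. Let $n_0$ be the size bound in Lemma B.2. For $k=0,\dots,m$, we construct a partition with at most $n_0^{4k}$ cells and a map $\psi_k:X\to\operatorname{conv}X$ such that:

- $\Delta(x,\psi_k(x))\le3\alpha k$ for all $x$;
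- $\psi_k$ maps each cell into a Euclidean ball of radius $2^{-k}\sqrt d$.

For $k=0$, use one cell and the identity map.

Given a cell $S$ at stage $k$, take $S_0$ from Lemma B.2. For $x\in S$, choose a convex combination $\sum_ia_ix_i$ of $S_0$ within $\Delta$-distance $3\alpha$ of $x$. Set $\psi_{k+1}(x)=\sum_ia_i\psi_k(x_i)$. Eq. (4) gives the first property.

Now sample four of the points $\psi_k(x_i)$ independently with probabilities $a_i$. The mean squared distance from their average to $\psi_{k+1}(x)$ is at most $(2^{-k}\sqrt d)^2/4$. Some quadruple from $S_0$ therefore gives distance at most $2^{-k-1}\sqrt d$. Splitting $S$ according to this quadruple gives the second property.

Each $z\in Z$ is at least $4^{-\ell}$ on $\operatorname{conv}X$. It is also $\sqrt d$-Lipschitz, because $|z(e_i)-z(0)|\le1$. Hence $x,x'$ in one final cell satisfy

$$\Delta(x,x')\le6\alpha m+2d\,2^{-m}4^\ell\le2\beta/3 .$$

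Suppose the half-space $\{w(x)\ge e^\beta w(x')\}$ had measure more than $e^{-p}$. The conditional mean of $\nu$ on it would lie both in $Z$ and in the half-space, forcing $\Delta(x,x')\ge\beta$. This is a contradiction. Finally, $4m\log n_0\le C\ell^7p/\beta^2$. □

We can now define the pairs that SWEEP compares.

**Corollary B.4.** *There are sets $E_0,\dots,E_J\subseteq X\times X$, closed under swapping, such that:*

*(i) $\log(1+|E_j|)\le C\ell^82^j$.*

*(ii) If $j\ge1$, $(x,x')\in E_j$ and $2^{-j/2}\le\beta\le1$, then $\nu\{w(x)\ge e^\beta w(x')\}\le\exp(-2^j\beta^2/2)$.*

*(iii) For all $a\in\mathbb R^d$, $\ \max_{x\in X}|\langle a,x\rangle|\le2\sum_{j=0}^J\max_{(x,x')\in E_j}|\langle a,x-x'\rangle|$.*

*Proof.* Let $\mathcal Q_0=\{X\}$. For $1\le j\le J$, let $\mathcal Q_j$ be the common refinement of $\mathcal Q_{j-1}$ and the partitions of Proposition B.3 with parameters $(p,\sqrt{p/2^j})$, for $p=1,2,4,\dots,2^j$. Then $\log|\mathcal Q_j|\le C\ell^82^j$. Obtain $\mathcal Q_{J+1}$ by refining $\mathcal Q_J$ with a grid of cubes of side $1/d$. At most $\min\{n,(2d+1)^d\}\le\exp(2^J)$ cubes meet $X$.

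Choose a representative in every cell, and let $\pi_jx$ represent the $\mathcal Q_j$-cell of $x$, with $\pi_0x=0$. Let $E_j$ consist of the pairs $(\pi_{j+1}x,\pi_jx)$. Add the pairs $(e_i,0)$ to $E_0$, and close all the sets under swapping. This gives (i).

For (ii), both points lie in one cell of $\mathcal Q_j$, and we use the largest power of two $p\le2^j\beta^2$. For (iii), write

$$x=\sum_{j=0}^J(\pi_{j+1}x-\pi_jx)+(x-\pi_{J+1}x).$$

The last term has $\ell_1$-norm at most $1$, so it is controlled by the pairs $(e_i,0)$. □

## C DETAILED DISCUSSION OF THE PAIR SELECTION METHOD

Let $Q\subseteq\operatorname{conv}X$ be a convex body with support function $h(\xi)=\max_{y\in Q}\langle\xi,y\rangle$. Its universal barrier is

$$L_Q(y)=\log\int_{\mathbb R^d}e^{\langle\xi,y\rangle-h(\xi)}\,d\xi .$$

This function is convex and lower semicontinuous. It is smooth on the interior of $Q$ and infinite elsewhere.

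Fix an interior point $y$. Let $\xi$ have density proportional to the integrand, and put $W=\xi-\mathbb E\xi$. Define

$$\Lambda(\zeta)=\log\mathbb Ee^{\langle\zeta,W\rangle}=L_Q(y+\zeta)-L_Q(y)-\langle\nabla L_Q(y),\zeta\rangle\ \ge0. \tag{6}$$

The next lemma provides both the sampling distribution and the estimator.

**Lemma C.1.** *Let $B=C_1\ell^{12}$ for a large absolute constant $C_1$. There is a finitely supported distribution of tuples $(j,x,x',u)$, with $(x,x')\in E_j$ and $u\in\mathbb R^d$, such that $\mathbb E[u(x-x')^\top]=I/B$ and every tuple satisfies*

$$|\langle u,\zeta\rangle|\le\sqrt{2^{j+1}\big(\Lambda(\zeta)+2^{-\ell}\big)}+\Lambda(\zeta)\qquad\text{for all }\zeta. \tag{7}$$

*Proof.* Each set $\Gamma_p=\{\Lambda\le p\}$ is a compact convex neighborhood of $0$. Define

$$A_j=\operatorname{conv}\bigcup_p\ \pm\Gamma_p/\sqrt{2^jp},$$

where $p$ ranges over the powers of two in $[2^{-\ell},2^j]$.

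Every $u$ in the polar body $A_j^\circ$ satisfies Eq. (7). Indeed, if $\Lambda(\zeta)\le2^j$, use the least admissible $p\ge\Lambda(\zeta)$. If $2^j<\Lambda(\zeta)<\infty$, then $2^j\zeta/\Lambda(\zeta)\in\Gamma_{2^j}$ by convexity, so $|\langle u,\zeta\rangle|\le\Lambda(\zeta)$.

Write $v\in E_j$ for the differences $v=x-x'$. It remains to show that $I/B$ lies in the convex hull of the matrices $uv^\top$ with $v\in E_j$ and $u\in A_j^\circ$. This hull is compact and contains $0$. If it misses $I/B$, separation gives a matrix $M$ with $\operatorname{tr}M>B$ and $\langle u,Mv\rangle\le1$ for all such $u,v$. By the bipolar theorem, $Mv\in A_j$ for $v\in E_j$, and so

$$Mv=\sum_p\frac{\zeta_p^+(v)-\zeta_p^-(v)}{\sqrt{2^jp}},\qquad\zeta^\pm_p(v)\in\Gamma_p. \tag{8}$$

Fix $j$, $p$ and a sign, and write $\zeta(v)$ for the corresponding term. Let $F(a)=\max_{v\in E_j}\langle\zeta(v),a\rangle_+$ and $m=2^j/p$. By Jensen's inequality and Corollary B.4(i),

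$$\sqrt m\ \mathbb EF(W_m)\le\log\Big(1+\sum_{v\in E_j}e^{m\Lambda(\zeta(v))}\Big)\le C\ell^82^j .$$

Corollary A.2 then gives

$$\mathbb E\max_{v\in E_j}|\langle\zeta(v),W\rangle|\le\mathbb EF(W)+\mathbb EF(-W)\le C\ell^{10}\sqrt{2^jp}.$$

Summing over the terms of Eq. (8), we obtain $\mathbb E\max_{v\in E_j}|\langle Mv,W\rangle|\le C\ell^{11}$.

The function $h$ is Lipschitz, and the density of $\xi$ decays exponentially. Integration by parts and $\mathbb EW=0$ thus give

$$\operatorname{tr}M=\mathbb E\langle\nabla h(\xi)-y,\ M^\top W\rangle=\mathbb E\langle\nabla h(\xi),M^\top W\rangle .$$

Almost surely, $\nabla h(\xi)\in Q\subseteq\operatorname{conv}X$. Corollary B.4(iii) with $a=M^\top W$ now yields $\operatorname{tr}M\le C\ell^{12}$. This is a contradiction for large $C_1$. □

## D DETAILED DISCUSSION OF THE TRIALING METHOD

### D.1 PSEUDOCODE OF SWEEP

A *cover rule* assigns a set $\operatorname{cov}(\mathcal L)\subseteq X$ to each list $\mathcal L$ of PCs. This set is empty for the empty list, and it can only grow when the list is extended. The rule has *length $N\ge d$* if every list whose entries each lie outside the cover of their predecessors has at most $N$ entries. For example, the affine hull is a rule of length $d+1$.

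Given such a rule, set

$$\ell=\lceil C_0\log(N+2)\rceil,\quad \chi=16+576\sigma^22^J,\quad\lambda=\frac1{32B\chi},\quad T=\lceil8192e\,(B^2\chi d+N)\rceil .$$

Choose the absolute constant $C_0$ so that the requirements of App. A hold and

$$2^{-\ell}\le1/T,\qquad 2^{J-\ell}\le\lambda/(32B). \tag{9}$$

This is possible because $2^J$, $T$ and $B/\lambda$ are bounded by fixed polynomials in $N$ and $\ell$.

**Algorithm 1** SWEEP (requires $0\le\mathcal R\le1/2$ on $X$)

Start with $\mathcal L$ empty, $g_0=0$ and $P_0=\{w\in V:4^{-\ell}\le w\le1\text{ on }X\}$. For $t=0,\dots,T-1$:

1. Let $X_t=X\setminus\operatorname{cov}(\mathcal L)$, and stop if it is empty. Let $Q_t=\frac{11}{12}\operatorname{conv}X_t+\frac1{12}\operatorname{conv}X$ and $L_t=L_{Q_t}$.
2. Let $y_t$ maximize $\langle g_t,y\rangle-L_t(y)$.
3. Write $y_t=\frac{11}{12}\mathbb EH_t+\frac1{12}y'$, with $H_t$ a random element of $X_t$ and $y'\in\operatorname{conv}X$. Sample $H_t$ and trial it with timeout $32$. If this *probe* completes, append $H_t$ to $\mathcal L$.
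4. Build $E_0,\dots,E_J$ from $P_t$. Sample $(j,x,x',u)$ from Lemma C.1 for $(Q_t,y_t)$.
5. Trial $x$ and $x'$ as in Sec. 4.3 to obtain $D$. Set $g_{t+1}=g_t+\lambda Du$.
6. If $|D|<\max\{24\sigma,\ 4\cdot2^{-j/2}\}$, set $P_{t+1}=P_t$. Otherwise, set $P_{t+1}=P_t\cap\{w:w(x)\ge e^{|D|/4}w(x')\}$, exchanging $x$ and $x'$ if $D<0$.

Return $\mathcal L$. Stop early if the time used reaches $4T(32+2\ell)$.

### D.2 ANALYSIS OF ONE SWEEP

We first show that comparisons are almost unbiased, and that large outcomes are paid for by volume.

**Lemma D.1.** *In every round, $|D|\le1$. Given the past and the sampled tuple, $|\mathbb ED-\langle r,x-x'\rangle|\le2^{-\ell}$. Moreover, each $P_t$ is a convex body, and*

$$2^jD^2\le\chi+32\log\frac{\operatorname{vol}P_t}{\operatorname{vol}P_{t+1}},\qquad \log\frac{\operatorname{vol}P_0}{\operatorname{vol}P_t}\le(d+1)\ell\log4. \tag{10}$$

*Proof.* The bound $|D|\le1$ is immediate. For $s\in[0,1]$,

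$$\sum_{i=1}^\ell2^{-i}\big(\mathrm{clip}(2^is)-1\big)=(s-2^{-\ell})_+\in[s-2^{-\ell},s].$$

Applying this to $Y,Y'\le3/4$ gives the bias bound.

Let $P^*=\{w\in V:4^{-\ell}\le w-\mathcal R\le2\cdot4^{-\ell}\text{ on }X\}\subseteq P_0$. We claim that no cut removes a point of $P^*$. Suppose that a cut is made with $D>0$, and write $a=\mathrm{clip}(2^iY)$ and $b=\mathrm{clip}(2^iY')$. Since $a>b$, we have $2^iY\ge a$ and $2^iY'\le b$. By Eq. (2), every $w\in P^*$ satisfies

$$w(x)\ge\frac{2^{-i}a}{1+\sigma},\qquad w(x')\le\frac{2^{-i}b}{1-\sigma}\,(1+2^{1-\ell}).$$

Since $\log(a/b)\ge D/2$, it follows that

$$\log\frac{w(x)}{w(x')}\ge\frac D2-3\sigma-2^{1-\ell}\ge\frac D4,$$

where we used the threshold in line 6 and $\ell\ge J+2$. The case $D<0$ is symmetric, which proves the claim.

The set $P^*$ is a translate of $4^{-\ell}\{w:0\le w\le1\text{ on }X\}$. Hence $\operatorname{vol}P^*\ge4^{-\ell(d+1)}\operatorname{vol}P_0$, which gives the second part of Eq. (10).

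If no cut is made, then $2^jD^2\le\chi$. If a cut is made, then $j\ge4$, and Corollary B.4(ii) with $\beta=|D|/4$ gives the first part. □

**Theorem D.2.** *SWEEP takes time $\mathcal O(T\ell)$. For each fixed $x^\circ\in X$ with $\mathcal R(x^\circ)\ge1/4$, its output satisfies $x^\circ\in\operatorname{cov}(\mathcal L)$ with probability at least $1/2$.*

*Proof.* A round has expected time at most $32+2\ell$, so the early stop occurs with probability at most $1/4$. We ignore this stop and show that $q=\Pr(x^\circ\in X_T)\le1/4$, where $X_T$ is the final uncovered set.

*The potential.* Let $y^\circ=\frac{11}{12}x^\circ+\frac1{12}y_0$, and let $h_t$ be the support function of $Q_t$. While $x^\circ\in X_t$,

$$h_t(\xi)-\langle\xi,y^\circ\rangle\ge\tfrac1{12}\big(h_0(\xi)-\langle\xi,y_0\rangle\big).$$

Rescaling the integral gives $L_t(y^\circ)\le L_0(y_0)+d\log12$. Define

$$\Phi_t(g)=\max_y\big[\langle g,y-y^\circ\rangle-L_t(y)\big]+L_0(y_0)+d\log12 .$$

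Then $\Phi_0(g_0)=d\log12$. Also $\Phi_{t+1}\le\Phi_t$ pointwise, because $Q_{t+1}\subseteq Q_t$.

Fix a history with $x^\circ\in X_t$, and let $\mathbb E_t$ denote conditional expectation. Taking $y=y^\circ$ shows that $\Phi_t\ge0$ everywhere. Let $\Lambda_t$ be as in Eq. (6) for $(Q_t,y_t)$. Since $\nabla L_t(y_t)=g_t$,

$$\Phi_t(g_t)\ge\Lambda_t(y^\circ-y_t), \tag{11}$$

$$\Phi_t(g_{t+1})-\Phi_t(g_t)=\lambda D\langle u,y_t-y^\circ\rangle+\sup_\zeta\big[\lambda D\langle u,\zeta\rangle-\Lambda_t(\zeta)\big]. \tag{12}$$

*The second term of Eq. (12).* We have $\lambda|D|\le1/2$ and

$$\lambda|D|\sqrt{2^{j+1}(\Lambda_t+2^{-\ell})}\le\lambda^22^jD^2+(\Lambda_t+2^{-\ell})/2 .$$

By Eq. (7), the supremum is therefore at most $\lambda^22^jD^2+2^{-\ell-1}$.

*The first term of Eq. (12).* Eqs. (7) and (11) give $|\langle u,y_t-y^\circ\rangle|\le2^J+1+2\Phi_t(g_t)$. By Lemmas C.1 and D.1,

$$\mathbb E_t\big[D\langle u,y_t-y^\circ\rangle\big]\le\frac{\mathcal R(y_t)-\mathcal R(y^\circ)}B+2^{-\ell}\big(2^J+1+2\Phi_t(g_t)\big).$$

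Let $I_t$ indicate that the probe completes. A probe with $\mathcal R(H_t)\ge1/16$ always completes, so $\mathcal R(y_t)\le\frac1{16}+\frac12\mathbb E_tI_t+\frac1{24}$. Since $\mathcal R(y^\circ)\ge\frac{11}{48}$, we get

$$\mathcal R(y_t)-\mathcal R(y^\circ)\le\tfrac12\mathbb E_tI_t-\tfrac18 .$$

*Summation.* Combining these bounds with Eqs. (9) and (10), and using $\lambda^2\chi=\lambda/(32B)$,

$$\mathbb E_t\Phi_t(g_{t+1})\le\Big(1+\frac1T\Big)\Phi_t(g_t)-\frac\lambda{16B}+\mathbb E_tc_t,\qquad c_t=\frac{\lambda I_t}{2B}+32\lambda^2\log\frac{\operatorname{vol}P_t}{\operatorname{vol}P_{t+1}} .$$

Set $c_t=0$ for rounds that are not run. At most $N$ probes complete, and $\lambda\le1/(512\ell)$. Hence $\sum_tc_t\le\lambda N/(2B)+d$ on every run.

Let $a_t=\mathbb E[\Phi_t(g_t);\,x^\circ\in X_t]\ge0$. Since $\Pr(x^\circ\in X_t)\ge q$,

$$a_{t+1}\le(1+1/T)\,a_t-\lambda q/(16B)+\mathbb Ec_t .$$

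Multiply by $(1+1/T)^{-t-1}\in[1/e,1]$ and sum over $t<T$. This gives

$$\frac{\lambda qT}{16eB}\le4d+\frac{\lambda N}{2B}.$$

Thus $qT\le2048eB^2\chi d+8eN$, and $q\le1/4$. □

### D.3 PROOF OF THM. 4.1

A *phase with bound $\bar r$* consists of $m$ independent sweeps, with time measured in units of $1/(2\bar r)$. If $\mathcal R\le\bar r$, then Thm. D.2 shows that each fixed PC with $\mathcal R\ge\bar r/2$ is covered by some sweep with probability at least $1-2^{-m}$. The phase takes time $\mathcal O(mT\ell/\bar r)$.

**Part (a).** Use the affine hull as the cover rule, so that $T\ell=\mathcal O(d\log^{25}(d+2))$. The throughput of every covered PC is then known exactly. Let $m=\lceil\log_2(2/\delta)\rceil$, and run phases with $\bar r=r_{\max},r_{\max}/2,\dots$. Stop when a covered PC has throughput at least $\bar r/2$, and return the best covered PC.

We cannot stop while $\mathcal R^*<\bar r/2$. In the first phase with $\mathcal R^*\ge\bar r/2$, we still have $\mathcal R^*\le\bar r$, so an optimal PC is covered with probability at least $1-\delta$. The phase times up to this point form a geometric series with sum $\mathcal O(mT\ell/\mathcal R^*)$.

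**Part (b).** Let $m=\lceil\log_2((d+1)/\delta)\rceil$. Run phases with $\bar r=2^i/\tau$ for decreasing $i$, starting above $r_{\max}$ and ending at $i=1$. Call a PC *determined* if it lies in the affine hull of all completed probes. In each phase, take $X$ to be the set of undetermined PCs, with coordinates chosen anew as in App. A. If at most one remains, trial it with timeout $\tau$ and finish.

For the analysis, select an affine basis greedily in order of decreasing throughput. Every PC is an affine combination of basis elements that are at least as fast. Suppose a phase starts with $\mathcal R\le\bar r$ on the undetermined PCs. If it determines the remaining basis elements with $\mathcal R\ge\bar r/2$, then it ends with $\mathcal R<\bar r/2$ on the undetermined PCs.

Each of the $d+1$ basis elements causes the first failure of this induction with probability at most $2^{-m}$. Without a failure, every PC left undetermined has step time more than $\tau$. The total time is $\mathcal O(mT\ell\tau)$.

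**Part (c).** Let $\eta=\varepsilon/8$, $\omega=\eta^2/(d+1)$ and $\bar x=(1,x)$. Use the cover rule

$$\operatorname{cov}(\mathcal L)=\{x:\bar x^\top A^{-1}\bar x\le1\},\qquad A=\omega I+\sum_{x_i\in\mathcal L}\bar x_i\bar x_i^\top .$$

Appending an uncovered PC at least doubles $\det A$, while $\det(A/\omega)\le(1+|\mathcal L|/\omega)^{d+1}$. The rule therefore has length $N=\mathcal O(d\log(2d/\varepsilon))$.

We work in the units of a phase, where $\mathcal R\le1/2$. For a covered $x$, put $a_i=\bar x_i^\top A^{-1}\bar x$ and $v=\omega A^{-1}\bar x$. Then

$$\bar x=\sum_ia_i\bar x_i+v,\qquad \|a\|^2+\|v\|^2/\omega\le1 .$$

Since $\|(r_0,r)\|\le\sqrt{d+1}/2$, we get $|\mathcal R(x)-\sum_ia_i\mathcal R(x_i)|\le\eta/2$.

Each $x_i\in\mathcal L$ has completed a probe. By Eq. (2), it has $\mathcal R(x_i)\ge1/48$, and all its steps take time at most $96$. After each sweep, run every $x_i$ for

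$$k=1+\big\lceil C\sigma^2\eta^{-2}\big(\min\{\log n,N\}+\log(20m/\delta)\big)\big\rceil$$

fresh steps, where $m$ is as in (a). Estimate $\mathcal R(x)$ by $\sum_ia_i\bar Y_i$, using the sample means $\bar Y_i$. Apply Hoeffding's inequality with a union bound, either over the $n$ PCs or over a $1/2$-net of the unit ball of $\mathbb R^{|\mathcal L|}$ of size at most $5^N$. All estimates from this sweep then have error at most $\eta$, except with probability $\delta/(10m)$.

Run the phases as in (a). Stop after a phase in which some estimate is at least $1/4-\eta$, and return the PC with the largest estimate. Nothing is covered while $\mathcal R^*<1/48$. At most five further phases occur up to and including the first with $\mathcal R^*\ge1/4$. With probability at least $1-\delta$, all their estimates are accurate, and the last of them, if reached, covers an optimal PC.

On this event, we stop in that phase or earlier. An earlier stop returns throughput at least $1/4-2\eta\ge(1-\varepsilon)\mathcal R^*$. A stop in that phase returns throughput at least $\mathcal R^*-2\eta\ge(1-\varepsilon)\mathcal R^*$. In the original units, the total time is $\mathcal O\big(m(T\ell+Nk)/\mathcal R^*\big)$, which is the claimed bound. □

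## E PROOF OF THM. 5.1

Three parts use the same observation. Suppose that one of $m$ PCs, chosen uniformly, has step time $1$. Suppose also that the others have step times above $2$, and that within the time budget $s$ their trial outcomes do not depend on this choice. Fix the algorithm's randomness, and follow the run in which the fast PC is never detected. This run trials at most $s$ PCs for a unit of time and outputs one more. The success probability is thus at most $(s+1)/m$, which forces

$$s\ge2m/3-1. \tag{13}$$

**Part (a).** Use the PCs $e_1,\dots,e_d$, with throughput $1$ at one of them and $1/4$ at the others. Apply Eq. (13).

**Part (b).** We use a standard product construction. Let $k=\lfloor\min\{d/2,\log n/\log d\}\rfloor$ and $a=\lfloor d/k\rfloor\ge2$. Take $\mathcal H=\{1,\dots,a\}^k$ with one-hot features. For a uniformly random $\theta\in\mathcal H$, let

$$\mathcal R(H)=1+\frac{20\varepsilon}k\sum_{i=1}^k\mathbb 1[H_i=\theta_i]\ \le1+\sigma/4 .$$

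Let $Y\in\{1\pm\sigma/2\}$ have mean $\mathcal R(H)$, so that Eq. (2) holds. Trials shorter than $1/2$ carry no information. Time $s$ therefore yields at most $2s$ samples.

Compare with the instance in which the $i$th summand is deleted. A sample contributes KL divergence at most $C\varepsilon^2/(k\sigma)^2$, and only when $H_i=\theta_i$. Averaging over $\theta_i$ and applying Pinsker's inequality, the output has the correct $i$th coordinate with probability at most

$$\tfrac12+\sqrt{Cs\varepsilon^2/(ak^2\sigma^2)} .$$

A successful output has at least $9/10$ of its coordinates correct, so this bound must be at least $3/5$. Hence $s=\Omega(dk\sigma^2/\varepsilon^2)$.

**Part (c).** Let $d$ be large, $n=d^2$ and $b=\sqrt{6\log d/d}$. Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For a set $S$ of at most $d/2$ indices, let $\Pi_S$ project onto the orthogonal complement of $\{x_s:s\in S\}$. Call $i\notin S$ *good for $S$* if

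$$\|\Pi_Sx_i\|^2\ge1/4\qquad\text{and}\qquad|\langle\Pi_Sx_i,x_j\rangle|\le b\ \text{ for all }j\ne i .$$

Fix $S$, condition on its vectors, and reveal the others in increasing order. The variable $\|\Pi_Sx_i\|^2$ has mean at least $1/2$ and variance at most $2/d$. The first condition thus fails with probability at most $32/d$. By Hoeffding's inequality, the second fails for some earlier $j$ with conditional probability at most $2nd^{-3}=2/d$.

By Azuma's inequality, more than $n/4$ indices have such a failure with probability $e^{-\Omega(n)}$. The same holds when the vectors are revealed in decreasing order. There are only $e^{\mathcal O(d\log d)}$ sets $S$. We can therefore fix the vectors so that every $S$ has at least $(n-d)/2$ good indices.

Run the deterministic algorithm on $\mathcal R\equiv b$, with $r_{\max}=2$, until it stops or reaches time $s=d/(4b)$. Count an unfinished last trial by its elapsed time. Let $S$ index the PCs that had a trial lasting at least $1/(2b)$, so that $|S|\le d/2$. At most $2s$ PCs had a trial lasting at least $1/2$. Choose an index $i$ that is good for $S$, is not among these PCs, and is not the output.

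Now consider $\mathcal R'(x)=b+\langle\Pi_Sx_i,x\rangle$. It equals $b$ on $S$, lies in $[0,2b]$ at every $x_j$ with $j\ne i$, and lies in $[1/4,2]$ at $x_i$. Every trial thus has the same outcome under $\mathcal R'$. On this instance, the algorithm either uses time $s$ or returns a throughput of at most $2b<\mathcal R'(x_i)/2$.

**Part (d).** Let $b=1/(4K)$ and $m=\lfloor e^{db^2/4}\rfloor$. By Hoeffding's inequality and a union bound, there are $m$ unit vectors in $\{\pm d^{-1/2}\}^d$ with pairwise inner products in $[-b,b]$. For one of them, $x^*$, let

$$\mathcal R(x)=\frac{b+\langle x^*,x\rangle}{1+b}.$$

Then $\mathcal R^*=1$. Every other PC has step time more than $2K$ and so always times out. Apply Eq. (13). To supply an incumbent, one can add a PC of known throughput $1/4$ with its own indicator feature, which reveals nothing about $x^*$.

**Part (e).** Let $\mathcal H=\{0,1\}^d$, with step time $1+2^d\|H-H^*\|_1$. This is affine in $H$. Within time $2^d$, only trials of $H^*$ can complete. Apply Eq. (13). □

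## F LIMITATIONS

Our results concern the time spent on trials. We do not give an efficient implementation of SWEEP, and its logarithmic factors are too large for direct use. We assume that the finite-dimensional model is exact and that the set of PCs is known. Infinite-rank kernels, unknown memory constraints and the setup time of a trial are not treated.
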